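\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Guarantees under Approximate Monotonicity\\ for Submodular and Complement Information Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many submodular objectives used in data selection are close to monotone on small sets. A leading example is complement submodular information (CSI), $f(A)+f(V\setminus A)-f(V)$. When marginal gains are at least $-\epsilon$, the known guarantee for selecting at most $k$ items is $(1-1/e)\OPT-k\epsilon/e$.

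We determine the optimal form of this guarantee. Put $\delta=k\epsilon/\OPT$. For normalized nonnegative submodular functions whose marginal gains are at least $-\epsilon$ on sets of size below $2k$, we give a polynomial-time algorithm with ratio arbitrarily close to
\[
1-(1+\delta)^{-1/\delta}.
\]
For every $\delta\in(0,1]$, no algorithm with polynomially many value queries does better. The ratio decreases from $1-1/e$ to $1/2$ on this range, and the additive loss is at most half the earlier one.

For CSI objectives we go further. If $\delta\le10^{-4}$, the additive loss disappears and the approximation threshold is exactly $1-1/e$. By our hardness result, this fails without symmetry for every $\delta>0$.
\end{abstract}

\section{Introduction}

Submodular maximization under a cardinality constraint is a standard model for choosing informative data. For monotone objectives it is well understood: greedy achieves $1-1/e$ \cite{nwf}, and polynomially many value queries cannot do better \cite{nw,vondrak}. Objectives that also reward what is left unselected are not monotone. Iyer \cite{iyer} organized a large family of them under the name \emph{complement submodular information} (CSI):
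\[
g(A)=I_f(A;V\setminus A)=f(A)+f(V\setminus A)-f(V),
\]
where $f$ is normalized, monotone and submodular. The family contains mutual information, graph cuts, and complement versions of facility location and coverage.

Guarantees close to $1-1/e$ for such objectives rest on \emph{approximate monotonicity}: marginal gains on small sets are at least $-\epsilon$. Krause, Singh and Guestrin \cite{krause} used this property to show that greedy sensor placement obtains $(1-1/e)(\OPT-k\epsilon)$. Iyer bounds $\epsilon$ by the restricted curvature of $f$, and his main theorem \cite[Theorem 2]{iyer} is the sharper greedy bound
\begin{equation}\label{eq:old}
\Big(1-\frac1e\Big)\OPT-\frac{k\epsilon}{e}
=\Big(1-\frac{1+\delta}{e}\Big)\OPT,
\qquad \delta=\frac{k\epsilon}{\OPT}.
\end{equation}
We ask how much of the additive loss is unavoidable.

Several lines of work bear on this question. Distorted greedy \cite{harshaw} maximizes a monotone function minus a linear cost, and for the cost $\epsilon|A|$ it again gives \eqref{eq:old}. Symmetric submodular functions admit the ratio $(1-e^{-2})/2\approx0.432$ \cite{feldman,wan}. The recent ratio $2\sqrt3-3\approx0.464$ of Aggarwal and Du \cite{ad} holds for all nonnegative submodular functions, and for that class no ratio above $0.471$ is possible \cite{al}. These results do not improve as $\epsilon$ shrinks. The monotonicity ratio of Mualem and Feldman \cite{mf} and the generalized curvature of Chen and Kuhnle \cite{ck} do interpolate to $1-1/e$, but they are multiplicative parameters, different from $\epsilon$. To our knowledge, the best available ratio in terms of $\delta$ is the larger of $1-(1+\delta)/e$ and $0.464$. Table~\ref{tab} compares these with our bound.

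\begin{table}[t]
\centering
\caption{Approximation ratios as a function of $\delta=k\epsilon/\OPT$. The last row is optimal for nonnegative submodular functions.}
\label{tab}
\medskip
\begin{tabular}{llcccc}
\toprule
 & Ratio & $\delta=0.1$ & $\delta=0.25$ & $\delta=0.5$ & $\delta=1$\\
\midrule
Iyer \cite{iyer} & $1-(1+\delta)/e$ & 0.595 & 0.540 & 0.448 & 0.264\\
Aggarwal and Du \cite{ad} & $2\sqrt3-3$ & 0.464 & 0.464 & 0.464 & 0.464\\
Theorem~\ref{thm:curve} & $1-(1+\delta)^{-1/\delta}$ & \textbf{0.614} & \textbf{0.590} & \textbf{0.556} & \textbf{0.500}\\
\bottomrule
\end{tabular}
\end{table}

Our algorithms follow the path $t\mapsto1-e^{-tx}$ of the measured continuous greedy method of Feldman, Naor and Schwartz \cite{fns}, who also ran that method past time one for monotone objectives on dense polytopes. We find the direction $x$ by online linear optimization, following Pedramfar and Aggarwal \cite{pa}. Lu et al.\ \cite{lu} applied that reduction to the same path and obtained $1/e$. Our contribution is a stopping time that depends on $x$, together with an exact comparison between the budget the path saves and the value that negative marginals destroy. For CSI we add an inequality showing that small coordinates destroy much less than nonnegativity alone would allow.

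Our results are as follows.
\begin{itemize}
\item We improve \eqref{eq:old} to the ratio $1-(1+\delta)^{-1/\delta}$, for all $\delta>0$ and all normalized nonnegative submodular functions (Theorem~\ref{thm:curve}).
\item We remove the additive term for CSI objectives with $\delta\le10^{-4}$ (Theorem~\ref{thm:csi}).
\item We prove that the first result is optimal for every $\delta\le1$, and that the ratio in the second is optimal (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Preliminaries}

The ground set $V$ has $n$ elements. We write $g(i\mid A)=g(A\cup\{i\})-g(A)$ and $g(i)=g(\{i\})$. The function $g$ is \emph{submodular} if $g(i\mid A)\ge g(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. It is \emph{monotone} if no marginal gain is negative, \emph{normalized} if $g(\emptyset)=0$, and \emph{symmetric} if $g(A)=g(V\setminus A)$ for all $A$. Nonnegative submodular functions are subadditive. For a budget $1\le k\le n$ we put $\OPT=\max_{|A|\le k}g(A)$ and assume $\OPT>0$. Functions are accessed through value oracles.

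For $y\in[0,1]^V$ let $|y|=\sum_iy_i$, and let $R(y)$ contain each $i$ independently with probability $y_i$. The \emph{multilinear extension} of $g$ is $G(y)=\E\,g(R(y))$. The symbols $\vee$, $\wedge$ and $\circ$ denote coordinatewise maximum, minimum and product, and $\one_A$ is the indicator vector of $A$.

If $g$ is submodular, then $y\le y'$ implies $\nabla G(y)\ge\nabla G(y')$ \cite{ccpv}. Hence $G$ is concave along nonnegative directions, and for $v\ge0$ the increment $G(y+v)-G(y)$ is nonincreasing in $y$. The same facts hold for $y\mapsto G(\one_O\vee y)$, which is the multilinear extension of $A\mapsto g(O\cup A)$.

\section{Approximately Monotone CSI Objectives}

\subsection{Definition}

\begin{definition}\label{def}
Given the budget $k$ and $\epsilon\ge0$, a function $g$ is \emph{$\epsilon$-approximately monotone} if $g(i\mid A)\ge-\epsilon$ whenever $|A|<2k$ and $i\notin A$.
\end{definition}

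The \emph{restricted curvature} $\kappa_j(f)$ is the least $\kappa\ge0$ such that $f(i\mid A)\ge(1-\kappa)f(i)$ whenever $|A|<j$ and $i\notin A$. The CSI objective of $f$ satisfies $g(i\mid A)\ge f(i\mid A)-f(i)$. It therefore meets Definition~\ref{def} with $\epsilon=\kappa_{2k}(f)\max_if(i)$, as in \cite[Theorem 1]{iyer}.

\subsection{Properties}

The first property is known; see \cite{iyer,jmw}.

\begin{proposition}\label{prop:rep}
The CSI objectives are exactly the normalized symmetric submodular functions. All of them are nonnegative.
\end{proposition}

Definition~\ref{def} uses the size bound $2k$, as in \cite{krause}. In \cite{iyer} the condition is imposed only for $|A|<k$. The proof there applies the classical greedy analysis to $g(A)+\epsilon|A|$, and that analysis needs monotonicity on the union of an optimal set and a greedy set. So it establishes \eqref{eq:old} under Definition~\ref{def}. The weaker condition does not suffice.

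\begin{proposition}\label{prop:counter}
There is a CSI objective with $k=2$ and $g(i\mid A)\ge0$ for all $|A|<k$ on which greedy can return $\frac58\OPT<(1-1/e)\OPT$.
\end{proposition}

\section{Optimization}

All proofs are in Appendix A.

\subsection{Approximate Monotonicity}

Define the continuous decreasing function
\[
\rho(\delta)=1-(1+\delta)^{-1/\delta}\quad(\delta>0),\qquad \rho(0)=1-1/e.
\]

\begin{theorem}\label{thm:curve}
For every fixed $\eta>0$ there is a randomized polynomial-time algorithm with the following guarantee. If $g$ is normalized, nonnegative, submodular and $\epsilon$-approximately monotone, it returns a set $A$ with $|A|\le k$ and
\[
\E\,g(A)\ge\big(\rho(\delta)-\eta\big)\OPT,\qquad \delta=k\epsilon/\OPT.
\]
The algorithm needs to know neither $\epsilon$ nor $\OPT$.
\end{theorem}

The inequality $\ln(1+\delta)\ge2\delta/(2+\delta)$ gives
\[
\rho(\delta)\ge1-\frac{\sqrt{1+\delta}}{e}\ge1-\frac1e-\frac{\delta}{2e}.
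\]
In particular, for every CSI objective the output satisfies
\[
\E\,I_f(A;V\setminus A)\ge\Big(1-\frac1e-\eta\Big)\OPT-\frac{k}{2e}\,\kappa_{2k}(f)\max_if(i).
\]

The idea of the proof is as follows. By nonnegativity, a fractional solution with small coordinates can do little damage to the optimal set. A large coordinate $x_i$ can do more, but it uses only $1-e^{-x_i}$ units of budget in place of $x_i$. The savings let the path run longer.

\subsection{Removing the Additive Term}

For CSI objectives with small $\delta$, the savings pay for all of the damage. Case (ii) of the next theorem uses the curvature parameter of \cite{iyer} unchanged, on sets of size below $k$.

\begin{theorem}\label{thm:csi}
Let $g$ be the CSI objective of a normalized monotone submodular function $f$. Suppose that $k\epsilon\le10^{-4}\,\OPT$, where either
\begin{enumerate}[label=(\roman*),nosep]
\item $g$ is $\epsilon$-approximately monotone, or
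\item $\epsilon\ge\kappa_k(f)\max_if(i)$.
\end{enumerate}
For every fixed $\eta>0$, a randomized polynomial-time algorithm with an oracle for $f$ returns a set $A$ with $|A|\le k$ and
\[
\E\,I_f(A;V\setminus A)\ge(1-1/e-\eta)\,\OPT.
\]
\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1]$ and $\eta>0$, and consider $\epsilon$-approximately monotone instances with $k\epsilon\le\delta\,\OPT$. No randomized algorithm with polynomially many value queries achieves expected ratio
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho(\delta)+\eta$ for normalized nonnegative submodular functions;
\item $(3-\delta)/4+\eta$ for CSI objectives;
\item $1-1/e+\eta$ for CSI objectives, even when $\kappa_{2k}(f)=0$.
\end{enumerate}
In (b) and (c) the algorithm may query $f$.
\end{theorem}

Thus $\rho(\delta)$ is the exact threshold for nonnegative functions when $\delta\le1$. Since $\rho(\delta)=1-1/e-\delta/(2e)+O(\delta^2)$, the coefficient $1/(2e)$ is also optimal for that class. For CSI objectives the threshold is exactly $1-1/e$ when $\delta\le10^{-4}$, and exactly $1/2$ when $\delta=1$. By (b), the constant $10^{-4}$ in Theorem~\ref{thm:csi}(i) cannot be raised beyond $4/e-1\approx0.472$.

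\subsection{Implementation}

Both algorithms run projected stochastic gradient ascent on a direction $x$. They map a random iterate to a point of its exponential path and round that point. For fixed $\eta$, budgets below a constant are handled by enumeration, so the degree of the polynomial running time depends on $\eta$. The algorithms are much slower than greedy, and we have not tried to optimize their cost.

\section{Conclusion}

We determined the cost of approximate monotonicity for nonnegative submodular maximization throughout the range $k\epsilon\le\OPT$. We also showed that CSI objectives pay no such cost when $k\epsilon/\OPT$ is below an absolute constant. That constant is not optimized. For $10^{-4}<\delta<1$ the CSI threshold remains open; it lies between $\rho(\delta)$ and $\min\{1-1/e,(3-\delta)/4\}$.

\appendix
\section{Appendix A: Proofs}

\subsection{Proofs of Propositions 1 and 2}

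\begin{proof}[Proof of Proposition~\ref{prop:rep}]
A CSI objective is normalized and symmetric by its formula. It is submodular because $A\mapsto f(V\setminus A)$ is. Conversely, let $g$ have these three properties. Then $2g(A)=g(A)+g(V\setminus A)\ge g(V)+g(\emptyset)=0$. Also $g(i\mid A)\ge g(i\mid V\setminus\{i\})=-g(i)$. Hence
\[
f(A)=\tfrac12\Big(g(A)+\sum_{i\in A}g(i)\Big)
\]
is normalized, monotone and submodular, and its CSI objective is $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $j=1,\dots,4$ define $g_j$ on $V_j=\{a,o_1,o_2,z_j\}$ as follows. It equals $0$ on $\emptyset$ and $V_j$, equals $2$ on $\{o_1,o_2\}$ and $\{a,z_j\}$, and equals $1$ elsewhere. It is symmetric. Its marginal gains at sets of size $0,1,2,3$ lie in $\{1\}$, $\{0,1\}$, $\{-1,0\}$, $\{-1\}$ respectively, so it is submodular.

Therefore $g(A)=\frac14\sum_jg_j(A\cap V_j)$ is a CSI objective on seven elements, with nonnegative gains at sets of size at most one. The element $a$ is a best singleton, and the best pair containing it has value $5/4$. On the other hand, $\OPT=g(\{o_1,o_2\})=2$.
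\end{proof}

\subsection{Setup for the Algorithms}\label{sec:setup}

Fix $\eta$, and let $\xi>0$ be a sufficiently small constant. In Sections~\ref{sec:setup}--\ref{sec:csi}, $o(1)$ denotes a quantity that tends to zero with $\xi$, uniformly over instances. We treat real arithmetic, sampling, and the solution of a monotone scalar equation as elementary operations. Inverse-polynomial accuracy suffices for each.

If $k\le\xi^{-3}$, we enumerate all feasible sets. Otherwise put
\[
K=\lfloor(1-\xi)k\rfloor,\qquad P=\{x\in[0,1]^V:|x|\le K\},
\]
and let $O$ maximize $g$ among sets of size at most $K$. Then $g(O)\ge(K/k)\OPT$. Indeed, if an optimal set has more than $K$ elements, order it, keep the $K$ elements with the largest successive gains, and use submodularity.

The algorithms try polynomially many parameter values and return the best set found. Since $\max_ig(i)\le g(O)\le k\max_ig(i)$, we may try all relevant scalings by powers of $1+\xi$ and assume
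\[
1\le g(O)\le1+\xi.
\]
Then $\OPT=1+o(1)$ and $K\epsilon\le(1+\xi)\delta$. The bounds on marginal gains stay valid when $\epsilon$ is enlarged, so we may replace $\epsilon$ by
\[
\epsilon=\Delta/K
\]
for a known $\Delta>0$. For Theorem~\ref{thm:csi} we take $\Delta=1.01\cdot10^{-4}$. Theorem~\ref{thm:curve} is trivial unless $\rho(\delta)>\eta$, which bounds $\delta$ in terms of $\eta$. There we try a bounded range of positive multiples of $\xi$, and so may assume $\Delta\le\delta+o(1)$.

For $y\in P$ and $R=R(y)$, Chebyshev's inequality gives $\Pr[|R|>k]\le1/(\xi^2k)\le\xi$. Also $\E(|R|/k)^2\le2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\E\big[(2+|R|/k)\,\one\{|R|>k\}\big]=o(1).
\end{equation}

Call a vector field $w$ on $P$ \emph{admissible} if, given $x$, one can draw an unbiased estimate of $w(x)$ with polynomially bounded norm, in polynomial time and without knowing $O$. For quantities $X,Y$ depending on $x\in P$, write $X\gtrsim Y$ if some admissible $w$ satisfies
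\[
X\ge Y-\ip{w(x)}{\one_O-x}-o(1)\qquad\text{for all }x\in P.
\]
This relation is transitive. We will also average it over explicit parameters, in which case the averaged field is estimated by first sampling the parameter.

The next lemma is the reduction of \cite{pa}, followed by rounding.

\begin{lemma}\label{lem:online}
Suppose that $y(x)\in P$ is computable in polynomial time and that $G(y(x))\gtrsim\alpha$ for a constant $\alpha$. Then a set $A$ with $|A|\le K$ and $\E\,g(A)\ge\alpha-o(1)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $L$ bound the norms of the estimates. Run $N=\lceil nL^2/\xi^2\rceil$ steps of projected gradient ascent \cite{zink}: $x^{j+1}=\Pi_P(x^j+\beta\hat w^j)$, where $x^1=0$, $\hat w^j$ is a fresh estimate of $w(x^j)$, and $\beta=\sqrt{n/N}/L$. Telescoping $\|x^j-\one_O\|^2$ gives
\[
\sum_{j=1}^N\ip{\hat w^j}{\one_O-x^j}\le\frac{n}{2\beta}+\frac{\beta NL^2}{2}=L\sqrt{nN}\le\xi N.
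\]
So a uniformly random index $j$ satisfies $\E\,G(y(x^j))\ge\alpha-o(1)$. Randomized pipage rounding turns any $y\in P$ into a set $A$ with $|A|\le K$ and $\E\,g(A)\ge G(y)$, whether or not the submodular function $g$ is monotone \cite{ccpv,vondrak}.
\end{proof}

We also need the basic inequality for the exponential path; compare \cite{fns,lu}.

\begin{lemma}\label{lem:path}
Let $U$ be the multilinear extension of a submodular function. Let $S\subseteq V$, $x\in P$, $T\ge0$ and $z(t)=\one_S\vee(\one-e^{-tx})$. Then
\[
U(z(T))\ge e^{-T}U(\one_S)+\int_0^Te^{t-T}U(\one_O\vee z(t))\,dt-\ip{w}{\one_O-x},
\]
where $w=\int_0^Te^{t-T}(\one-z(t))\circ\nabla U(z(t))\,dt$.
\end{lemma}

\begin{proof}
We have $z'=x\circ(\one-z)$. Concavity along nonnegative directions gives $U(\one_O\vee z)\le U(z)+\ip{(\one-z)\circ\nabla U(z)}{\one_O}$. Hence
\[
\frac{d}{dt}U(z)+U(z)\ge U(\one_O\vee z)-\ip{(\one-z)\circ\nabla U(z)}{\one_O-x}.
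\]
Multiply by $e^{t-T}$ and integrate.
\end{proof}

If the set function is polynomially bounded and $T$ is computable from $x$, this field is admissible: sample $t$, and estimate each partial derivative by a marginal gain at a random set. Note that $0\le g\le n\,\OPT$ by subadditivity.

\subsection{Proof of Theorem 1}

\paragraph{Step 1: the loss caused by a fractional point.}
We claim that for $z\in P$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:damage}
G(\one_O\vee z)\ge1-\theta-\epsilon\sum_{i\notin O}(z_i-\theta)_+-o(1).
\end{equation}
Write $z\wedge\theta\one=\theta y$ with $y\in[0,1]^V$. Concavity and nonnegativity give the standard bound
\[
G(\one_O\vee\theta y)\ge(1-\theta)g(O)+\theta\,G(\one_O\vee y)\ge1-\theta.
\]
Couple $R'=R(\theta y)$ and $R=R(z)$ so that $R'\subseteq R$. If $|R|\le k$, approximate monotonicity gives $g(O\cup R)\ge g(O\cup R')-\epsilon|R\setminus(O\cup R')|$. If $|R|>k$, we have $g(O\cup R)\ge0$ and $g(O\cup R')\le(2+|R|/k)\OPT$. Taking expectations and using \eqref{eq:tail} proves the claim.

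\paragraph{Step 2: the threshold.}
Fix $x\in P$ and let $z(t)=\one-e^{-tx}$. Go through the elements in nonincreasing order of $x_i$, giving each the weight $\ell_i=\epsilon$, until $\sum_i\ell_i(1-x_i)$ reaches $1$. The last element may receive a smaller weight, and later elements receive zero. Let $x^*$ be the coordinate of that last element. If the sum never reaches $1$, set $x^*=0$ and add an auxiliary index with coordinate $0$, whose weight makes up the difference. Sums weighted by $\ell_i$ include this index.

In both cases $\sum_i\ell_i(1-x_i)=1$. Moreover $\ell_i=\epsilon$ when $x_i>x^*$, and $\ell_i=0$ when $x_i<x^*$. With $\theta(t)=1-e^{-tx^*}$, it follows that
\begin{equation}\label{eq:weights}
\theta(t)+\epsilon\sum_{i\in V}(1-x_i)\big(z_i(t)-\theta(t)\big)_+=\sum_i\ell_i(1-x_i)z_i(t).
\end{equation}
Put $r=\sum_i\ell_ix_i$. Then $0\le r\le\epsilon K=\Delta$ and $\sum_i\ell_i=1+r$. Let $d=r/(1+r)$. By Jensen's inequality, for every $T\ge0$,
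\begin{equation}\label{eq:jensen}
\sum_i\ell_iz_i(T)\le u(r,T):=(1+r)\big(1-e^{-dT}\big).
\end{equation}

\paragraph{Step 3: the stopping time.}
Define $T=T(r)$ by
\begin{equation}\label{eq:time}
u(r,T)+T(\Delta-r)=\Delta.
\end{equation}
The derivative of the left side in $T$ is $re^{-dT}+\Delta-r>0$. The left side is at most $\Delta$ at $T=1$, and it exceeds $\Delta$ for large $T$. So $T(r)\ge1$ is well defined, and it is smooth on $[0,\Delta]$ by the implicit function theorem. Since $z_i(T)\le Tx_i$,
\[
\epsilon|z(T)|\le\sum_i\ell_iz_i(T)+T\sum_{i\in V}(\epsilon-\ell_i)x_i\le u(r,T)+T(\Delta-r)=\epsilon K.
\]
Thus $z(t)\in P$ for all $t\le T$.

\paragraph{Step 4: the value.}
Apply Lemma~\ref{lem:path} with $U=G$ and $S=\emptyset$, and bound the integrand by \eqref{eq:damage} with $\theta=\theta(t)$. The sum in \eqref{eq:damage} is $\ip{(z-\theta\one)_+}{\one-\one_O}$. We replace $\one_O$ by $x$ in this sum, which changes the field to
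\[
w(x)=\int_0^Te^{t-T}\Big[(\one-z(t))\circ\nabla G(z(t))-\epsilon\big(z(t)-\theta(t)\one\big)_+\Big]dt.
\]
This field is admissible. By \eqref{eq:weights},
\[
G(z(T))\gtrsim\int_0^Te^{t-T}\Big(1-\sum_i\ell_i(1-x_i)z_i(t)\Big)dt.
\]
Direct integration gives $\int_0^Te^{t-T}(1-x_i)z_i(t)\,dt=z_i(T)-x_i(1-e^{-T})$. Using \eqref{eq:jensen} and then \eqref{eq:time}, we obtain
\begin{equation}\label{eq:value}
G(z(T))\gtrsim(1+r)(1-e^{-T})-u(r,T)=1-J(r),
\end{equation}
where
\[
J(r)=(1+r)e^{-T}-(T-1)(\Delta-r),\qquad T=T(r).
\]

\paragraph{Step 5: the worst case is $r=\Delta$.}
Set
\[
q=T-1+e^{-T},\qquad p=T-\partial_ru=T-1+e^{-dT}\big(1-(1-d)T\big).
\]
Differentiating \eqref{eq:time} and the definition of $J$ gives
\[
T'=\frac{p}{re^{-dT}+\Delta-r},\qquad J'=q-T'\big((1+r)e^{-T}+\Delta-r\big).
\]
Therefore
\[
\big(re^{-dT}+\Delta-r\big)J'=(\Delta-r)(q-p)+(1+r)e^{-(1+d)T}\big(d\,q\,e^T-p\,e^{dT}\big).
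\]
Both terms on the right are nonnegative, because
\begin{align*}
q-p&=e^{-dT}\big(e^{-(1-d)T}-1+(1-d)T\big)\ge0,\\
d\,q\,e^T-p\,e^{dT}&=(T-1)\big(d\,e^T+1-d-e^{dT}\big)\ge0.
\end{align*}
Here we used $T\ge1$ and the convexity of the exponential. Hence $J(r)\le J(\Delta)$.

At $r=\Delta$, equation \eqref{eq:time} reads $e^{-dT}=1/(1+\Delta)$ with $d=\Delta/(1+\Delta)$. So $J(\Delta)=(1+\Delta)e^{-T}=(1+\Delta)^{-1/\Delta}$. Now \eqref{eq:value} gives $G(z(T))\gtrsim\rho(\Delta)\ge\rho(\delta)-o(1)$, and Lemma~\ref{lem:online} completes the proof. \qed

\subsection{Proof of Theorem 2}\label{sec:csi}

Symmetry gives $G(\one-y)=G(y)$. Define the vectors
\[
\mu(s)=\nabla G(s\one),\qquad m=\int_0^{1/2}\mu(s)\,ds.
\]
Then $\mu$ is nonincreasing and $\mu(1-s)=-\mu(s)$. In particular $\mu(1/2)=0$, so $\nabla G\ge0$ on $[0,1/2]^V$ and $m\ge0$.

\paragraph{Step 1: an inequality for symmetric functions.}

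\begin{lemma}\label{lem:sym}
Let $0<s\le1/4$, $0<\lambda\le1$ and $0\le y\le\lambda s\one$. Then
\[
G(\one_O\vee y)\ge g(O)+\ip{\mu(2s)}{y}-\lambda\ip{\mu(s)+m}{\one_O}.
\]
\end{lemma}

\begin{proof}
Write $\Phi(\cdot)=G(\one_O\vee\cdot)$ and $v=y/\lambda\le s\one$. By concavity and diminishing increments,
\[
\Phi(y)-\Phi(0)\ge\lambda\big(\Phi(v)-\Phi(0)\big)\ge\lambda\big(\Phi(s\one+v)-\Phi(s\one)\big).
\]
Concavity and $\mu(s)\ge0$ give $\Phi(s\one)\le G(s\one)+\ip{\mu(s)}{\one_O}$.

To bound $\Phi(s\one+v)$, start at $s\one+v\le\frac12\one$ and raise the coordinates in $O$ to $1/2$. This does not decrease $G$. Then raise them together from $1/2$ to $1$. At level $\tau$ the point is at most $\tau\one$, so the derivative is at least $\ip{\mu(\tau)}{\one_O}=-\ip{\mu(1-\tau)}{\one_O}$. Hence
\[
\Phi(s\one+v)\ge G(s\one+v)-\ip{m}{\one_O}\ge G(s\one)+\ip{\mu(2s)}{v}-\ip{m}{\one_O}.
\]
Combining these bounds proves the lemma.
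\end{proof}

The vectors $\mu(s)$ and $m$ can be estimated by sampling. Under $\gtrsim$ we may therefore replace $\one_O$ by $x$ in the last term of Lemma~\ref{lem:sym}.

\paragraph{Step 2: a seed set.}
We use greedy with deletions, as in \cite{feldman,wan}. Start from $S=\emptyset$. While $g(S)<0.01$ and some $i$ has $g(i\mid S)\ge2/K$, add $i$, and then repeatedly delete any element whose removal increases the value. For the final set put $\gamma=g(S)$ and $a=|S|/K$.

Each addition gains at least $2/K$, so there are at most $\min\{K\gamma/2,\ 0.005K+1\}$ additions. As $K$ is large,
\[
a\le\min\{\gamma/2,\ 0.01\}.
\]
No single deletion increases $g(S)$. By submodularity, every subset of $S$ then has value at most $\gamma$.

Suppose that $\gamma<0.01$, so that all gains at $S$ are below $2/K$. For any $A$, submodularity applied to $A\cup S$ and $V\setminus(S\setminus A)$, together with symmetry, gives
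\[
g(A)\le g(A\cup S)+g(S\setminus A)\le2\gamma+2|A|/K.
\]
In this case, for every $v\in[0,1/2]^V$,
\begin{equation}\label{eq:seed}
\sum_i\int_0^{v_i}\mu_i(\tau)\,d\tau\le G(v)\le2\gamma+2|v|/K.
\end{equation}
The first inequality follows by integrating $\nabla G$ along $\tau\mapsto v\wedge\tau\one$.

\paragraph{Step 3: the path.}
For $x\in P$ let $z(t)=\one_S\vee(\one-e^{-tx})$, and define
\[
\psi(c)=\int_0^{1/20}(c-\theta)_+\,d\theta,\qquad
\sigma=\frac1K\sum_i\psi(x_i),\qquad T=1-a+0.9\sigma.
\]
Then $\sigma\le1/20$ and $0.99\le T\le1.045$.

Let $\varphi(c)=c-1+e^{-c}$. For $c\ge0$, the derivative of $\varphi(0.99c)$ is $0.99(1-e^{-0.99c})$. This is at least $0.9\min\{c,1/20\}=0.9\psi'(c)$. Hence $\varphi(Tx_i)\ge\varphi(0.99x_i)\ge0.9\psi(x_i)$, and
\[
|z(T)|\le aK+T|x|-\sum_i\varphi(Tx_i)\le K(a+T-0.9\sigma)=K.
\]
So $z(t)\in P$ for $t\le T$. By Lemma~\ref{lem:online}, it remains to prove $G(z(T))\gtrsim1-1/e$.

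Put $\Gamma=1-e^{-T}+e^{-T}\gamma$. Since $1-\gamma\le e^{-\gamma}$ and $a\le\gamma/2$, we have $\Gamma\ge1-e^{-1-0.9\sigma-\gamma/2}$. Also $e^{-1}(1-e^{-c})\ge0.35c$ for $0\le c\le0.05$. Therefore
\begin{equation}\label{eq:gain}
\Gamma\ge1-1/e+
\begin{cases}
0.3\sigma+0.17\gamma&\text{if }\gamma<0.01,\\
0.0017&\text{if }\gamma\ge0.01.
\end{cases}
\end{equation}

\paragraph{Step 4: paying for negative marginals.}
For each $B\subseteq V$ we construct a normalized submodular function $g_B\ge g$ such that
\begin{equation}\label{eq:surrogate}
g_B(A)\le g(A)+\epsilon|A\cap B|
\quad\text{and}\quad
g_B(O\cup A)\ge g\big(O\cup(A\setminus B)\big)
\qquad\text{for }|A|\le k.
\end{equation}
In case (i), take $g_B(A)=g(A)+\epsilon|A\cap B|$. Then \eqref{eq:surrogate} follows from Definition~\ref{def}.

In case (ii), let $C(A)=\sum_{i\in A}f(i)-f(A)$. This function is nondecreasing and supermodular, and $C(i\mid A)\le\epsilon$ for $|A|<k$. The function $h=g+C$ has marginal gains $f(i)-f(i\mid V\setminus(A\cup\{i\}))$, so it is monotone and submodular. Take
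\[
g_B(A)=h(A)-C(A\setminus B)=g(A)+C(A)-C(A\setminus B).
\]
This is submodular, is at least $g$, and satisfies the first part of \eqref{eq:surrogate}. Adding an element of $B$ never decreases it, which gives the second part. The algorithm can try both constructions.

In both cases subadditivity gives $0\le g(A)\le g_B(A)\le(1+|A|/k)(\OPT+k\epsilon)$ for every $A$. By \eqref{eq:tail}, the inequalities \eqref{eq:surrogate} therefore hold in expectation, up to $o(1)$, for $A=R(z)$ with $z\in P$.

Given $b\in[0,1]^V$, place each $i$ in $B$ independently with probability $1-b_i$. Then $R(z)\setminus B$ is distributed as $R(b\circ z)$. Apply Lemma~\ref{lem:path} to the submodular function $\E_B\,g_B$, whose gradient is estimated by also sampling $B$. For any $b$ computable from $x$ we get
\begin{equation}\label{eq:master}
G(z(T))\gtrsim\Gamma-\epsilon\ip{\one-b}{z(T)}+\int_0^Te^{t-T}\Big(G\big(\one_O\vee(b\circ z(t))\big)-1\Big)dt.
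\end{equation}
If $\gamma\ge0.01$, take $b=0$. Then \eqref{eq:gain} and \eqref{eq:master} give $G(z(T))\gtrsim\Gamma-\Delta\ge1-1/e$, as required. From now on assume $\gamma<0.01$.

\paragraph{Step 5: two bounds for the same point.}
For $0<\theta\le1/20$, choose $b_i=0$ on $S$ and $b_i=\theta/\max\{\theta,x_i\}$ off $S$. For $i\notin S$ and $t\le T$,
\[
t\min\{x_i,\theta\}\,(1-tx_i/2)\le b_iz_i(t)\le t\min\{x_i,\theta\}.
\]
Since $\theta t/2\le0.03$, it follows that
\begin{equation}\label{eq:b}
b\circ z(t)\le\theta t\one,\qquad b_iz_i(t)\ge t\big(0.97x_i-(x_i-\theta)_+\big)\quad(i\notin S).
\end{equation}
We also have
\begin{equation}\label{eq:cost}
\epsilon\ip{\one-b}{z(T)}\le\Delta\Big(a+\frac TK\sum_i(x_i-\theta)_+\Big).
\end{equation}
Write $M=\ip{m}{x}\ge0$ and $Q=\int_0^Tte^{t-T}dt=\varphi(T)\le0.4$.

\emph{First choice.} Take $\theta=1/2500$. By Jensen's inequality, $\psi(c)\ge\int_0^{2\theta}(c-\tau)_+\,d\tau\ge2\theta(c-\theta)_+$. So \eqref{eq:cost} is at most $\Delta(a+1250T\sigma)$. Apply Lemma~\ref{lem:sym} with $s=1/4$ and $\lambda=4\theta t$. Since $\mu(1/2)=0$ and $\mu(1/4)\le4m$, inequality \eqref{eq:master} becomes
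\begin{equation}\label{eq:first}
G(z(T))\gtrsim\Gamma-\Delta(a+1250T\sigma)-0.008\,QM.
\end{equation}

\emph{Second choice.} Draw $s$ uniformly from $(0,1/4]$, and take $\theta=s/5$ and $\lambda=t/5$. The right side of \eqref{eq:cost} has mean $\Delta(a+20T\sigma)$. We have $\E\,\mu(s)\le4m$, so $\E\,\lambda\ip{\mu(s)+m}{x}\le tM$. We also have $\E\,\mu(2s)=2m$. By \eqref{eq:b},
\[
\E\ip{\mu(2s)}{b\circ z(t)}\ge t(1.94M-Y),
\]
where
\[
Y=2\sum_{i\in S}m_i+2\sum_{i\in V}\int_0^{1/2}\mu_i(\tau)\,(x_i-\tau/10)_+\,d\tau.
\]
The first inequality of \eqref{eq:seed} gives $\sum_{i\in S}m_i\le G(\one_S/2)\le\gamma$. Next apply \eqref{eq:seed} with $v_i=\min\{1/2,\,10(x_i-c)_+\}$ and integrate over $c\in[0,1]$. This gives
\[
\sum_i\int_0^{1/2}\mu_i(\tau)(x_i-\tau/10)_+\,d\tau
\le2\gamma+\frac2K\sum_i\int_0^{1/2}(x_i-\tau/10)_+\,d\tau=2\gamma+20\sigma.
\]
Thus $Y\le6\gamma+40\sigma$. Averaging \eqref{eq:master} over $s$ and using Lemma~\ref{lem:sym} yields
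\begin{equation}\label{eq:second}
G(z(T))\gtrsim\Gamma-\Delta(a+20T\sigma)+Q\big(0.94M-6\gamma-40\sigma\big).
\end{equation}

\paragraph{Step 6: combining the bounds.}
The point $z(T)$ does not depend on $b$, so we may add $0.991$ times \eqref{eq:first} to $0.009$ times \eqref{eq:second}. The coefficient of $QM$ is at least $0.00846-0.008>0$, and we drop that term. Hence
\begin{align*}
G(z(T))&\gtrsim\Gamma-\Delta(a+1250T\sigma)-0.0036\,(6\gamma+40\sigma)\\
&\ge\Gamma-0.28\sigma-0.03\gamma\ \ge\ 1-1/e.
\end{align*}
The second line uses $\Delta=1.01\cdot10^{-4}$, $T\le1.045$, $a\le\gamma/2$ and \eqref{eq:gain}. Lemma~\ref{lem:online} completes the proof. \qed

\subsection{Proof of Theorem 3}

We use the hidden-set method of \cite{fmv,msv,vondrak}. The next lemma adapts the smoothing argument of \cite{vondrak} to two blocks of unequal size. Fix a rational $d\in(0,1)$, and for $(a,s)\in[0,1]^2$ write $\omega=d\,a+(1-d)s$.

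\begin{lemma}\label{lem:smooth}
Let $F$ be smooth on $[0,1]^2$. Suppose that $F\ge0$, that $F(0,0)=0$, and that all second partial derivatives of $F$ are nonpositive. Suppose also that $(1-d)\,\partial_aF=d\,\partial_sF$ whenever $a=s$. Then, arbitrarily close to $F$ in the $C^1$ norm, there is a smooth $\hat F$ with the first three properties that depends only on $\omega$ in some strip $|a-s|\le\beta$, $\beta>0$. If $F$ is invariant under $(a,s)\mapsto(1-a,1-s)$, so is $\hat F$.
\end{lemma}

\begin{proof}
Let $\bar F(a,s)=F(\omega,\omega)$, $D=F-\bar F$ and $u=a-s$. The second partials of $\bar F$ are nonpositive. By the diagonal condition, $D$ and $\nabla D$ vanish at $u=0$. So $D=O(u^2)$ and $\nabla D=O(|u|)$, with constants depending only on $F$ and $d$.

Given a small $\zeta>0$, choose a smooth even function $\chi$ with values in $[0,1]$ such that
\[
\chi(u)=0\ \ (|u|\le\beta),\qquad \chi(u)=1\ \ (|u|\ge\zeta),\qquad |u\chi'(u)|,\ |u^2\chi''(u)|\le\zeta.
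\]
A fixed smooth step function evaluated at $\ln(|u|/\beta)/\ln(\zeta/\beta)$ works once $\beta$ is small enough. Put
\[
\hat F=\bar F+\chi(u)D+c\,\zeta\,\omega(1-\omega).
\]
The Hessian of the first two terms equals $(1-\chi)\nabla^2\bar F+\chi\nabla^2F+O(\zeta)$ entrywise. Every entry of the Hessian of $\omega(1-\omega)$ is a negative constant. So a large constant $c=c(F,d)$ makes all second partials of $\hat F$ nonpositive.

The difference $\hat F-F=-(1-\chi)D+c\,\zeta\,\omega(1-\omega)$ is $O(\zeta)$ in the $C^1$ norm. It vanishes at the origin and is nonnegative at all four corners. Since $\hat F$ is concave in each variable, $\hat F\ge0$ everywhere. The strip property and the invariance follow from the formula.
\end{proof}

Take $n$ large with $k=dn$ an integer. For a uniformly random $k$-subset $O$ of $V$, define
\begin{equation}\label{eq:hidden}
g_O(A)=\hat F\Big(\frac{|A\cap O|}{k},\frac{|A\setminus O|}{n-k}\Big).
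\end{equation}
This function is normalized, nonnegative and submodular, and here $\omega=|A|/n$. For a fixed $A$, Hoeffding's inequality for sampling without replacement shows that the two arguments differ by more than $\beta$ with probability $e^{-\Omega(n)}$. Outside that event, $g_O(A)=\hat F(|A|/n,|A|/n)$.

Fix the random bits of an algorithm and run it on the function $A\mapsto\hat F(|A|/n,|A|/n)$. Its queries and its output do not depend on $O$. If there are polynomially many queries, a union bound shows that, with probability $1-e^{-\Omega(n)}$, the run on $g_O$ is identical and the output has value at most $\max_{\omega\le d}\hat F(\omega,\omega)$. Values are bounded and $\OPT\ge\hat F(1,0)$. By averaging, some $O$ has expected ratio at most
\begin{equation}\label{eq:gap}
\max_{\omega\le d}\hat F(\omega,\omega)\big/\hat F(1,0)+e^{-\Omega(n)}.
\end{equation}

Below, $\delta'<\delta$ is a positive rational close to $\delta$. The term $o(1)$ denotes an error that can be made arbitrarily small, for fixed $\delta'$, by refining the approximations and then taking $n$ large.

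\paragraph{Part (a).}
Let $p=1/\delta'>1$ and $d=1/(p+1)$, so that $n-k=pk$. We subtract a linear cost from a coverage function of the type used in \cite{msv}:
\[
F(a,s)=(1+\delta')\big(1-(1-a)(1-s)^p\big)-\delta'a-s.
\]
Its second partials are nonpositive for $s<1$. Its values at $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ are $0,1,\delta',0$, so $F\ge0$. Moreover
\[
\partial_aF=(1+\delta')(1-s)^p-\delta',\qquad
\tfrac1p\,\partial_sF=(1+\delta')(1-a)(1-s)^{p-1}-\delta'.
\]
These two expressions agree on the diagonal, and both are at least $-\delta'$.

To ensure smoothness at $s=1$, apply Lemma~\ref{lem:smooth} to $F(\lambda a,\lambda s)$ with $\lambda<1$ close to $1$. All marginal gains of $g_O$ are then at least $-(\delta'+o(1))/k$, and $\OPT\ge1-o(1)$. So the instance satisfies $k\epsilon\le\delta\,\OPT$.

On the diagonal, $F(\omega,\omega)=(1+\delta')\big(1-\omega-(1-\omega)^{p+1}\big)$. This is nondecreasing on $[0,d]$, because Bernoulli's inequality gives $(p+1)(1-\omega)^p\ge(p+1)(1-pd)=1$ there. Its value at $\omega=d$ is $1-(1-d)^p=\rho(\delta')$. So \eqref{eq:gap} is at most $\rho(\delta')+o(1)$, and (a) follows from the continuity of $\rho$.

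\paragraph{Part (b).}
Let $d=1/2$, and apply Lemma~\ref{lem:smooth} to $F_1=a+s-2as$ and $F_2=a+s-as$. The first is the cut instance of \cite{fmv}. Add a small multiple of $\omega$ to $\hat F_2$ to make it nondecreasing. With the same $O$ in \eqref{eq:hidden}, we obtain a symmetric function $g_1$ and a monotone function $g_2$ on a set $V_0$ of size $2k$.

Add a set $Z$ of $k^2$ new elements. For $A\subseteq V_0\cup Z$, put $A_0=A\cap V_0$ and $\tau=|A\cap Z|/k^2$, and define
\[
g(A)=\delta'g_1(A_0)+(1-\delta')\big[(1-\tau)g_2(A_0)+\tau g_2(V_0\setminus A_0)\big].
\]
The bracket is the average over $j\in Z$ of the function that equals $g_2(A_0)$ if $j\notin A$ and $g_2(V_0\setminus A_0)$ if $j\in A$. Each such function is submodular: both branches are, and the gain $g_2(V_0\setminus A_0)-g_2(A_0)$ of $j$ is nonincreasing in $A_0$. Hence $g$ is normalized, symmetric and submodular. By Proposition~\ref{prop:rep} and its proof, $g$ is the CSI objective of a function $f$ whose oracle can be simulated from that of $g$.

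On sets of size at most $2k$ we have $\tau\le2/k$. The gains of $g_2$ are $O(1/k)$, and the gains of elements of $Z$ in $g$ are $O(1/k^2)$ in absolute value. So $g$ is $\epsilon$-approximately monotone with $k\epsilon\le\delta'+o(1)$, while $\OPT\ge1-o(1)$. Thus $k\epsilon\le\delta\,\OPT$. The argument leading to \eqref{eq:gap}, applied to the sets $A_0$, bounds the expected ratio by
\[
\max_{\omega\le1/2}\big[\delta'F_1(\omega,\omega)+(1-\delta')F_2(\omega,\omega)\big]+o(1)=\frac{3-\delta'}{4}+o(1).
\]
This proves (b).

\paragraph{Part (c).}
No randomized algorithm with polynomially many value queries achieves $1-1/e+\eta$ for normalized monotone submodular functions under a cardinality constraint \cite{nw,vondrak}. Given such a function, replace each element by $2k+1$ copies, and let $h(A)$ be the value of the set of elements that have a copy in $A$. Then $h$ is normalized, monotone and submodular on the enlarged ground set $V$. So is its dual
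\[
f(A)=\sum_{i\in A}h(i)+h(V\setminus A)-h(V).
\]
For $|A|\le2k$ we have $h(V\setminus A)=h(V)$. Hence $f$ is additive on these sets, and $\kappa_{2k}(f)=0$. On the same sets,
\[
I_f(A;V\setminus A)=h(A)+h(V\setminus A)-h(V)=h(A).
\]
An algorithm for these CSI instances would therefore solve the monotone problem with the same ratio. \qed

\end{document}
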